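\documentclass{amsproc}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Real}{Re}
\DeclareMathOperator{\Imag}{Im}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathbb F}

\begin{document}

\title[Gaussian band matrices]{The exact Lyapunov spectrum and density of states of Gaussian band matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A Gaussian band matrix is a real symmetric ($\beta=1$) or complex Hermitian ($\beta=2$) matrix on $\mathbb Z$ with GOE or GUE entries within distance $W$ of the diagonal and zeros elsewhere. We compute all its Lyapunov exponents and its density of states exactly, for every $W$ and every real energy. The sum of the $k$ largest exponents is an explicit average over a product of $W$ truncated Haar matrices of size $k\times k$. For $\beta=2$ the density of states is given by determinants of sizes $W-1$, $W$ and $W+1$. The localization length, averaged over the density of states, is exactly $\beta W(W+1)/2$. As $W\to\infty$, its averages over macroscopic energy windows follow the law predicted by Fyodorov and Mirlin, including the constant.
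\end{abstract}

\maketitle

\section{Gaussian band matrices}

Let $\F=\mathbb R$ and $\beta=1$, or $\F=\mathbb C$ and $\beta=2$. In the real case, Hermitian means symmetric and unitary means orthogonal. The Gaussian band matrix of width $W\ge1$ is the Hermitian matrix $H=(H_{ij})_{i,j\in\mathbb Z}$ that vanishes for $|i-j|>W$ and has independent entries for $0\le j-i\le W$. Their densities are proportional to $e^{-\beta x^2/4}$ on $\mathbb R$ if $i=j$, and to $e^{-\beta|x|^2/2}$ on $\F$ otherwise.

We embed this model in a family. Fix $\alpha_1,\dots,\alpha_W\ge1$, put $\alpha_{i+W}=\alpha_i$, and give the outermost entry $H_{i,i+W}$ the density proportional to $|x|^{\beta(\alpha_i-1)}e^{-\beta|x|^2/2}$. The \emph{standard model} is $\alpha_j\equiv1$. We write $\partial_\alpha$ for the right derivative in the direction $(1,\dots,1)$, and $|X|$ for the Hilbert--Schmidt norm.

Let block $l$ consist of the sites $(l-1)W+1,\dots,lW$. Then $H$ is block tridiagonal. Its diagonal blocks $A_l$ are copies of a matrix $A$ with density proportional to $e^{-\beta|A|^2/4}$. The blocks $T_l$ in position $(l,l+1)$ are copies of a lower triangular matrix $T$ with law
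\[ e^{-\beta|T|^2/2}\,d\nu(T),\qquad d\nu(T)=c_\alpha\prod_{j=1}^W|T_{jj}|^{\beta(\alpha_j-1)}\,dT. \]
The family also contains the \emph{block model}, in which the $T_l$ are full matrices with entry density proportional to $e^{-\beta|x|^2/2}$. Indeed, Gram--Schmidt applied to the rows of successive off-diagonal blocks conjugates that model, by a block diagonal unitary matrix, to the case $\alpha_j=W-j+1$.

For real $E$, the equation $H\Psi=E\Psi$ propagates $(\Phi,Q)=(\Psi_l,T_{l-1}^*\Psi_{l-1})$ from block to block by independent copies of the transfer matrix
\begin{equation}\label{transfer}
(\Phi,Q)\mapsto\big(T^{-1}((E-A)\Phi-Q),\ T^*\Phi\big).
\end{equation}
This map preserves the form $Q^*\Phi-\Phi^*Q$, and the logarithm of its norm is integrable. Its determinant therefore has modulus one, and its Lyapunov exponents come in pairs $\pm W\gamma_j$, where
\[ \gamma_1(E)\ge\dots\ge\gamma_W(E)\ge0 \]
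are the growth rates per site. The \emph{localization length} is $\xi(E)=1/\gamma_W(E)$.

The \emph{density of states} $\rho$ is the weak limit of the mean eigenvalue distribution of the restriction of $H$ to $L$ blocks. We need a second measure as well. The restriction $H_-$ of $H$ to the sites $i\le0$ is almost surely essentially self-adjoint, by Carleman's criterion. Let $G(z)$ be the last diagonal block of $(z-H_-)^{-1}$. Define the self-energy $\Sigma$ and the measure $\sigma$ by
\[ \Sigma(z)=T_0^*G(z)T_0,\qquad \int\frac{d\sigma(\lambda)}{z-\lambda}=\E\Tr\Sigma(z),\qquad \Imag z>0. \]
Thus $\sigma$ is the sum, over $i\le0<j$, of $\E|H_{ij}|^2$ times the mean spectral measure of $H_-$ at site $i$. In particular
\begin{equation}\label{mass}
\sigma(\mathbb R)=\sum_{j=1}^W(\alpha_j+j-1).
\end{equation}

\section{Known results}

\subsection{Localization}
Numerical work \cite{CMI} and the sigma model analysis of Fyodorov and Mirlin \cite{FM} indicated that $\xi$ has order $W^2$. For the standard model the prediction reads
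\begin{equation}\label{FMlaw}
\xi\big(x\sqrt{2W}\big)\approx\frac{\beta}{6}\,(4-x^2)\,W^2,\qquad |x|<2 .
\end{equation}
Schenker \cite{Sch} obtained a polynomial upper bound for the localization length of eigenvectors. The exponent $2$ is now established, for large classes of band matrices, by the delocalization theorems of Yau and Yin \cite{YY} and Erd\H os and Riabov \cite{ER} and the localization theorem of Drogin \cite{Dro}. See \cite{FZ,GR} for recent work on Poisson and critical statistics. These results are estimates and limit theorems. We know of no earlier exact formula for $\gamma_k$ or $\rho$ with $W\ge2$.

\subsection{Solvable operators}
For $W=1$, the measure $\sigma$ is a multiple of the orthogonality measure of associated Hermite polynomials, and $\rho=\partial_\alpha\sigma$; see \cite{DS,Maz,Spo}. The only exponent then follows from the Thouless formula.

The closest multichannel results concern the Schr\"odinger operator on $\mathbb R$ with an invariant matrix white noise potential. Fyodorov and Le Doussal \cite{FL} and Fyodorov \cite{Fyo} express its density of states through Kontsevich integrals. Theorem \ref{thm:dos} below is a counterpart for band matrices. The standard model has no invariance under rotations within a block, because $T$ is triangular.

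\subsection{Two polynomial ensembles}
Let $\Delta(x)=\prod_{i<j}(x_j-x_i)$. A density proportional to $\Delta(x)\det[f_i(x_j)]$ is a polynomial ensemble. Kuijlaars \cite{Kui} shows that matrix restrictions and Gaussian extensions preserve this class, and identifies multiplication by a truncated unitary matrix \cite{KKS} with a restriction. We use the following case.

\begin{theorem}\label{thm:trunc}
Let $V$ be the $k\times k$ corner of a Haar distributed matrix in $U(k+1)$. Let $X$ be a fixed $k\times k$ matrix with distinct positive squared singular values $x_i$. The unordered squared singular values of $VX$ have the density
\[ \frac{\Delta(y)}{\Delta(x)}\det\big[x_i^{-1}\chi_{0<y_j<x_i}\big]_{i,j=1}^k. \]
\end{theorem}
\begin{proof}
This is \cite[Proposition 4.1]{Kui} with $n=k$ and $m=k+1$, applied to $XX^*\oplus0$. It goes back to Baryshnikov \cite{Bar}.
\end{proof}

\begin{theorem}\label{thm:chel}
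For $\beta=2$ and $\alpha_j\equiv1$, the eigenvalues of $T^*T$ have density proportional to $\Delta(q)\Delta(\log q)\prod_je^{-q_j}$ on $(0,\infty)^W$.
\end{theorem}
\begin{proof}
See Cheliotis \cite{Che}.
\end{proof}

\subsection{Overview of the rest of the paper}
In Section \ref{sec:defect} we insert $k$ extra rows and columns into a band matrix. We move them along the band by an extension, a rotation and a restriction, and find a measure that this transformation preserves.

This leads to the main result, Theorem \ref{thm:lyap}. For the standard model it states that
\begin{equation}\label{main}
\gamma_1(E)+\dots+\gamma_k(E)=\frac1{2W}\,\frac{\E\big[w(y)\sum_i\log(1/y_i)\big]}{\E[w(y)]},\qquad 1\le k\le W.
\end{equation}
Here $y_1,\dots,y_k$ are the squared singular values of a product of $W$ independent $k\times k$ corners of Haar unitary matrices of size $k+1$ over $\F$, and
\begin{equation}\label{weight}
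w(y)=\prod_{i<j}(1-y_iy_j)^{-\beta/2}\prod_{i}\frac{(1-y_i)^{(1-\beta)/2}}{(1+y_i)^{1/2}}\exp\Big(-\frac{\beta E^2y_i}{2(1+y_i)}\Big).
\end{equation}
For $\beta=2$, Theorem \ref{thm:trunc} turns \eqref{main} into a ratio of $k$-fold integrals of elementary functions.

In Section \ref{sec:dos} we express $\rho$ and $\sigma$ through a single integral over triangular matrices, which is a determinant for the complex standard model. Section \ref{sec:length} combines the two computations into the identity
\[ \rho(E)=\beta\,\gamma_W(E)\,\sigma(E). \]
It gives the exact mean of $\xi$, and it proves \eqref{FMlaw} after averaging against the density of states over macroscopic windows. The exact formulas hold at each energy, but we do not prove the limit \eqref{FMlaw} at a single energy.

\section{Moving a defect}\label{sec:defect}

Fix $1\le k\le W$. A \emph{defect} is a quadruple $(C,P,Q,D)$, where $C$ is an invertible lower triangular $W\times W$ matrix, $P,Q\in\F^{W\times k}$, and $D$ is a Hermitian $k\times k$ matrix. One should think of
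\[ \begin{pmatrix} * & P & C\\ P^* & D & Q^*\\ C^* & Q & *\end{pmatrix}, \]
which is a piece of a band matrix with $k$ extra indices placed just before the sites $1,\dots,W$. We put
\[ \Phi=-C^{-1}P,\qquad \Lambda=D+Q^*\Phi, \]
and equip the defects with the measure
\[ dm_\alpha=|\det C|^{-\beta k}\,e^{-\frac\beta2(|C|^2+|P|^2+|Q|^2)-\frac\beta4|D|^2}\,d\nu(C)\,dP\,dQ\,dD. \]
In this section, subscripts on $P$, $Q$ and $\Phi$ denote rows.

Let $a=H_{11}$ and $h_j=H_{j1}$ for $2\le j\le W+1$. Set $\varphi=\Phi_1$, $N=(I+\varphi^*\varphi)^{1/2}$ and $n=(1+|\varphi|^2)^{1/2}$. Then $\varphi N^{-1}=\varphi/n$, and
\[ U=U(\varphi)=\begin{pmatrix}N^{-1}&-\varphi^*/n\\ \varphi/n&1/n\end{pmatrix} \]
is unitary. We adjoin site $1$ to the extra indices, rotate by $U$, and release the last index to the left. In formulas, with $Q_{W+1}=0$,
\begin{equation}\label{move}
\begin{gathered}
U^*\begin{pmatrix}D&Q_1^*\\Q_1&a\end{pmatrix}U=\begin{pmatrix}D'&P_{W+1}'^{\,*}\\P'_{W+1}&a'\end{pmatrix},\\
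(P_i,\,C_{i1})\,U=(P_i',\,h_i'),\qquad 1\le i\le W,\\
(Q_j,\,h_j)\,U=\big(Q_j',\,\overline{C'_{W+1,j}}\big),\qquad 2\le j\le W+1,
\end{gathered}
\end{equation}
and $C'_{ij}=C_{ij}$ for $2\le j\le i\le W$. Since $P_1=-C_{11}\varphi$, we have $P_1'=0$. We obtain a new defect $(C',P',Q',D')$, with the rows of $C',P',Q'$ numbered $2,\dots,W+1$.

This is a form of bulge chasing, and \eqref{conserved} below is analogous to the transmission of shifts in the QR algorithm \cite{Wat}. Product measures preserved by local moves also occur for the discrete KdV and Toda equations \cite{CS}.

\begin{proposition}\label{prop:move}
Let $\alpha'=(\alpha_2,\dots,\alpha_W,\alpha_1)$. The map \eqref{move} carries the product of $m_\alpha$ and the law of $(a,h_2,\dots,h_{W+1})$ to the product of $m_{\alpha'}$ and the same law for $(a',h_W',\dots,h_1')$. If $\Phi_{W+1}$ is defined by
\begin{equation}\label{site}
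Q_1+a\varphi+\sum_{j=2}^{W+1}\bar h_j\Phi_j=\varphi\Lambda,
\end{equation}
then
\begin{equation}\label{conserved}
\Phi_j'=\Phi_jN^{-1},\qquad Q_j'=(Q_j+h_j\varphi)N^{-1},\qquad \Lambda'=N\Lambda N^{-1}.
\end{equation}
\end{proposition}

\begin{proof}
Write $c=C_{11}$, $b=h_{W+1}$, $b'=h_1'$ and $c'=\overline{C'_{W+1,W+1}}$. Then
\[ P_1=-c\varphi,\qquad Q'_{W+1}=c'\varphi,\qquad b'=cn,\qquad c'=b/n. \]
It follows that $b'c'=bc$ and
\[ |c|^{-\beta k}\,dP_1\,dc\,db=d\varphi\,dc\,db=d\varphi\,dc'\,db'=|c'|^{-\beta k}\,dQ'_{W+1}\,dc'\,db'. \]
For fixed $\varphi$, all other variables undergo a real linear isometry. So \eqref{move} is a diffeomorphism from $\{b\ne0\}$ onto $\{b'\ne0\}$ that preserves $|\det C|^{-\beta k}$ times Lebesgue measure. It preserves the Gaussian factor because $U$ is unitary, and it preserves $|bc|^{\beta(\alpha_1-1)}$. This proves the first assertion.

The definitions of $\Phi$, $\Lambda$ and $\Phi_{W+1}$ say that
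\begin{gather*}
(P_i,\,C_{i1})\binom I\varphi+\sum_{j\ge2}C_{ij}\Phi_j=0,\\
\begin{pmatrix}D&Q_1^*\\Q_1&a\end{pmatrix}\binom I\varphi+\sum_{j\ge2}(Q_j,\,h_j)^*\Phi_j=\binom I\varphi\Lambda.
\end{gather*}
Insert $\binom I\varphi=U\binom N0$ and multiply the second equation by $U^*$. With $\Phi^+=(\Phi_j)_{j=2}^{W+1}$ we get $P'N+C'\Phi^+=0$ and $D'N+Q'^*\Phi^+=N\Lambda$. These are the formulas for $\Phi'$ and $\Lambda'$. The formula for $Q'$ is part of \eqref{move}.
\end{proof}

Now fix a real $E$. On the set where $\Phi$ has rank $k$, the map $\Lambda$ is a submersion onto $\F^{k\times k}$, and there we define
\[ \mu_k=\delta(\Lambda-EI)\,m_\alpha . \]
Concretely, $|\det C|^{-\beta k}dP=d\Phi$. Given $\Phi$, the Gaussian pair $(Q,D)$ is conditioned on the linear relation $D+Q^*\Phi=EI$, and $\Phi$ is weighted by the density of $D+Q^*\Phi$ at $EI$.

To integrate out $C$ we use Gindikin's integral
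\begin{equation}\label{gindikin}
p(Y):=\int e^{-\frac\beta2\Tr TYT^*}d\nu(T)=\prod_{j=1}^Wd_j(Y)^{-\beta(\alpha_j+W-j)/2},\qquad Y>0.
\end{equation}
Here $d_j(Y)$ is the ratio of the leading principal minors of orders $j$ and $j-1$. To verify it, write $Y=LL^*$ with $L$ lower triangular and take $TL$ as the new variable.

\begin{lemma}\label{lem:marginal}
Let $s_1,\dots,s_k$ be the eigenvalues of $\Phi^*\Phi$, and $y_i=1/(1+s_i)$. The measure $\mu_k$ is finite, and its $\Phi$-marginal is proportional to $p(I+\Phi\Phi^*)\kappa(s)\,d\Phi$, where
\[ \kappa(s)=\prod_{i<j}(s_i+s_j+s_is_j)^{-\beta/2}\prod_i\frac{s_i^{(1-\beta)/2}}{(2+s_i)^{1/2}}\exp\Big(-\frac{\beta E^2}{2(2+s_i)}\Big). \]
Let $V_1,\dots,V_W$ be independent $k\times k$ corners of Haar unitary matrices of size $k+1$ over $\F$. After normalization of $\mu_k$, the $y_i$ are distributed as the squared singular values of $V_1\cdots V_W$, reweighted by
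\begin{equation}\label{fullweight}
\mathcal W=w(y)\prod_{j=1}^W|\det V_j|^{\beta(\alpha_j-1)}.
\end{equation}
\end{lemma}

\begin{proof}
The integral over $C$ is $p(I+\Phi\Phi^*)$. To find the density of $\Lambda=D+Q^*\Phi$ at $EI$ we may assume that $\Phi^*\Phi$ is diagonal. The pairs $(\Lambda_{ij},\overline{\Lambda_{ji}})$, $i<j$, and the real and imaginary parts of the $\Lambda_{ii}$ are then independent centered Gaussians. The pairs have covariance $\left(\begin{smallmatrix}1+s_j&1\\1&1+s_i\end{smallmatrix}\right)$. The variance of $\Real\Lambda_{ii}$ is $(2+s_i)/\beta$, and for $\beta=2$ that of $\Imag\Lambda_{ii}$ is $s_i/2$. This gives $\kappa$. Note that $\kappa(s)=w(y)\prod_iy_i^{\beta k/2}$.

Put $M_j=I+\sum_{i\le j}\Phi_i^*\Phi_i$. The leading minors of $I+\Phi\Phi^*$ are the numbers $\det M_j$. With $d_j=\det M_j/\det M_{j-1}\ge1$, the marginal density is therefore
\[ q(\Phi)\,w(y)\prod_jd_j^{-\beta(\alpha_j-1)/2},\qquad q(\Phi)=(\det M_W)^{-\beta k/2}\prod_{j=1}^W(\det M_j)^{-\beta/2}. \]
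Take independent Haar unitary $k\times k$ matrices $O_j$, and define $N_0=I$ and
\[ \varphi_j=\Phi_jN_{j-1}^{-1},\qquad V_j=(I+\varphi_j^*\varphi_j)^{-1/2}O_j,\qquad N_j=V_j^{-1}N_{j-1}. \]
Then $M_j=N_j^*N_j$ and $d_j=1+|\varphi_j|^2=|\det V_j|^{-2}$. Since $d\Phi_j=(\det M_{j-1})^{\beta/2}d\varphi_j$, for every choice of the $O_j$ we have
\[ q(\Phi)\,d\Phi=\prod_{j=1}^W(1+|\varphi_j|^2)^{-\beta(k+1)/2}\,d\varphi_j . \]
This measure is finite. It makes the lines spanned by the last columns of the $U(\varphi_j)$ independent and uniform. If $\epsilon_j$ is a uniform unit scalar, then $U(\varphi_j)\diag(O_j,\epsilon_j)$ is Haar distributed, and its corner is $V_j$. As $N_W^{-1}=V_1\cdots V_W$, we obtain \eqref{fullweight}.

It remains to prove that $\int qw\,d\Phi<\infty$. The function $q$ is integrable and $\log q$ is Lipschitz. So it suffices to bound the integrals of $w$ over unit balls uniformly. With $\hat s_i=\min(s_i,1)$, the weight $w$ is at most a constant times
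\[ \hat w(\Phi)=\prod_{i<j}(\hat s_i+\hat s_j)^{-\beta/2}\prod_i\hat s_i^{(1-\beta)/2}. \]
This function is locally integrable, since the radial part of $d\Phi$ is proportional to
\begin{equation}\label{radial}
|\Delta(s)|^\beta\prod_is_i^{\beta(W-k+1)/2-1}\,ds,
\end{equation}
and the product of the two is locally $O(\prod_i s_i^{-1/2})$.

By unitary invariance we may take the center of the ball diagonal and nonnegative, with its first $r$ entries at least $2$ and the others less than $2$. In the corresponding block decomposition, $\Phi_{11}^{-1}$, $\Phi_{12}$ and $\Phi_{21}$ have operator norm at most $1$ on the ball. Block elimination shows that the singular values of $\Phi$ are within a factor $4$ of those of $\Phi_{11}\oplus\Xi$, where $\Xi=\Phi_{22}-\Phi_{21}\Phi_{11}^{-1}\Phi_{12}$. Hence $\hat w(\Phi)$ is at most a constant times $\hat w(\Xi)$. The matrix $\Xi$ is a translate of $\Phi_{22}$ and has norm at most $4$. Local integrability in size $(W-r)\times(k-r)$ gives the uniform bound.
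\end{proof}

From now on $\mu_k$ is normalized to be a probability measure.

\begin{proposition}\label{prop:stationary}
Let $(\Phi,Q)$ have the law induced by $\mu_k$, independently of $H$. Let $(\Phi^{(l)},Q^{(l)})$ be its image under the first $l$ transfer matrices \eqref{transfer}, and put
\[ \mathcal G_l=I+\sum_{0\le j<l}\Phi^{(j)*}\Phi^{(j)}. \]
There are matrices $R_l$ with $R_l^*R_l=\mathcal G_l$ and $R_0=I$ such that the sequence $(\Phi^{(l)}R_l^{-1},Q^{(l)}R_l^{-1})$, $l\ge0$, is stationary.
\end{proposition}

\begin{proof}
By \eqref{conserved}, the move preserves the set $\Lambda=EI$. At points of this set the variation of $N$ cancels, so that $d\Lambda'=N\,d\Lambda\,N^{-1}$. Conjugation has determinant one on $\F^{k\times k}$. Thus Proposition \ref{prop:move} remains valid with the factors $\delta(\Lambda-EI)$ and $\delta(\Lambda'-EI)$ inserted, on the set where both $\Phi$ and $\Phi'$ have rank $k$.

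Under the initial measure this set has full measure. If $k<W$, the rows $\Phi_2,\dots,\Phi_W$ already have rank $k$ almost surely. If $k=W$, then by \eqref{site} the row $\Phi_{W+1}$ lies in their span for at most one value of $a$.

On $\Lambda=EI$, the new pair $(\Phi',Q')$ depends only on $(\Phi,Q,a,h)$, so successive columns of $H$ drive a Markov chain. After $W$ moves, $\alpha$ has returned to itself. The resulting law is dominated by the initial law and has the same mass, so the two are equal.

Finally, \eqref{site} is the eigenvalue equation at site $1$. Without the factors $N^{-1}$, the $W$ steps \eqref{conserved} therefore compose to \eqref{transfer}. These factors act on the right. If $R$ is the accumulated normalization and $\psi$ is the current unnormalized first row, then $\varphi=\psi R^{-1}$ and $(NR)^*NR=R^*R+\psi^*\psi$. This gives $R_l^*R_l=\mathcal G_l$.
\end{proof}

\section{Lyapunov exponents}

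\begin{theorem}\label{thm:lyap}
Let $\beta\in\{1,2\}$, $\alpha_j\ge1$, $1\le k\le W$ and $E\in\mathbb R$. Let $y_i$ be the squared singular values of the product $V_1\cdots V_W$ of Lemma \ref{lem:marginal}, and let $\mathcal W$ be given by \eqref{weight} and \eqref{fullweight}. Then
\[ \gamma_1(E)+\dots+\gamma_k(E)=\frac{1}{2W}\,\frac{\E\big[\mathcal W\sum_i\log(1/y_i)\big]}{\E[\mathcal W]}. \]
In particular, each $\gamma_k$ is a real analytic function of $E$.
\end{theorem}

\begin{proof}
We first show that, for a fixed subspace $F\subset\F^{2W}$ of codimension $k$, the column space of $\binom\Phi Q$ is $\mu_k$-almost surely a complement of $F$. For $\Phi$ of rank $k$, the map $X\mapsto X\Phi$ takes the Hermitian matrices onto $\{Q:Q^*\Phi=\Phi^*Q\}$. So the law of $(\Phi,Q)$ is equivalent to that of $(\Phi,X\Phi)$ with independent Gaussian $\Phi$ and $X$. Being a complement is the nonvanishing of a polynomial in $(\Phi,X)$, and one example suffices.

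It is enough to find a Hermitian matrix whose graph is complementary to a given $W$-dimensional subspace $F_0\subset F$, for this graph then contains a complement of $F$. Write $F_0=\{(Ja,Ba+b):a\in\F^r,\ K^*b=0\}$, where $J$ and $K$ have $r$ orthonormal columns. By polar decomposition we may choose $K$ so that $K^*J$ is Hermitian. For $X=JK^*+KJ^*$, the matrix $K^*XJ=(K^*J)^2+I$ is invertible. The graph of $tX$ then meets $F_0$ trivially for large $t$, as required.

By Oseledets' theorem, for almost every $H$ there is a basis $v_1,\dots,v_{2W}$ whose growth rates per site are $\gamma_1,\dots,\gamma_W,-\gamma_W,\dots,-\gamma_1$. Take for $F$ the span of $v_{k+1},\dots,v_{2W}$. By independence and the preceding argument, the column space of $\binom\Phi Q$ almost surely has a basis $v_j+f_j$, $j\le k$, with $f_j\in F$. The vector $v_j+f_j$ grows at rate at most $\gamma_j$, and $\gamma_j\ge0$. Put $\Gamma_k=\gamma_1+\dots+\gamma_k$. Hadamard's inequality for $\mathcal G_l$ in this basis gives
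\[ \det\mathcal G_l\le e^{2lW\Gamma_k+o(l)}. \]

The transfer matrices have determinant of modulus one, and the growth rates of $v_{k+1},\dots,v_{2W}$ add up to $-\Gamma_k$. Hence the $k$-dimensional volume spanned by the images of the $v_j+f_j$ is at least $e^{lW\Gamma_k-o(l)}$. Also
\[ \Phi^{(l)*}\Phi^{(l)}+Q^{(l)*}Q^{(l)}\le(1+|T_l|^2)\,\mathcal G_{l+1},\qquad l\ge1, \]
and $\log(1+|T_l|^2)=o(l)$. Therefore $l^{-1}\log\det\mathcal G_l\to2W\Gamma_k$ almost surely.

By Proposition \ref{prop:stationary}, the increments of $\log\det\mathcal G_l$ form a nonnegative stationary sequence whose first term is $\log\det(I+\Phi^*\Phi)$. The ergodic theorem gives
\begin{equation}\label{furstenberg}
2W\Gamma_k=\int\log\det(I+\Phi^*\Phi)\,d\mu_k ,
\end{equation}
and Lemma \ref{lem:marginal} turns this into the stated formula. Both expectations in it are entire functions of $E$, since $y_i/(1+y_i)$ is bounded.
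\end{proof}

\begin{corollary}\label{cor:complex}
For the standard model with $\beta=2$, the sum $\gamma_1+\dots+\gamma_k$ is the mean of $(x_1+\dots+x_k)/W$ under the probability density on $(0,\infty)^k$ proportional to
\[ \prod_{i<j}(x_j-x_i)\frac{\sinh(x_j-x_i)}{\sinh(x_j+x_i)}\ \prod_{i=1}^k\frac{x_i^{W-k}}{\sqrt{e^{4x_i}-1}}\exp\Big(-\frac{E^2}{e^{2x_i}+1}\Big). \]
\end{corollary}

\begin{proof}
Let $X$ have distinct positive squared singular values $a_i$. By Theorem \ref{thm:trunc} and the Andreief identity, the squared singular values of $V_1\cdots V_WX$ have the density
\[ c\,\frac{\Delta(y)}{\Delta(a)}\det\big[a_i^{-1}(\log(a_i/y_j))^{W-1}\chi_{0<y_j<a_i}\big], \]
with $c$ depending only on $k$ and $W$. As $X\to I$, this converges locally uniformly on $(0,1)^k$ to a multiple of $\Delta(y)\Delta(\log y)\prod_i(\log(1/y_i))^{W-k}$. The limit law is carried by $(0,1)^k$, because $\Phi$ has rank $k$ almost everywhere in the proof of Lemma \ref{lem:marginal}. Multiply by $w(y)$ and substitute $y_i=e^{-2x_i}$.
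\end{proof}

\section{Density of states}\label{sec:dos}

Define the entire function
\[ \tau(z)=\int v(T^*T)\,d\nu(T),\qquad v(S)=\exp\Big(\frac{i\beta z}2\Tr S-\frac\beta4\Tr S^2\Big). \]

\begin{theorem}\label{thm:dos}
Let $\beta\in\{1,2\}$ and $\alpha_j\ge1$. For $\Imag z>0$ we have $\tau(z)\neq0$, and
\begin{equation}\label{stieltjes}
\int\frac{d\sigma(\lambda)}{z-\lambda}=-\frac2\beta\,\partial_z\log\tau,\qquad
\int\frac{d\rho(\lambda)}{z-\lambda}=-\frac2{\beta W}\,\partial_\alpha\partial_z\log\tau .
\end{equation}
\end{theorem}

\begin{proof}
Put $u=-iz$, so that $\Real u>0$. Let $\mathcal T$ be the tube of matrices $Y_1+iY_2$ with $Y_1,Y_2$ Hermitian over $\F$ and $Y_1=\Real Y>0$. It is stable under inversion and under $Y\mapsto T^*YT$. The integral \eqref{gindikin} is holomorphic on $\mathcal T$, and $|p(Y)|\le p(\Real Y)$. For bounded holomorphic $F$ on $\mathcal T$ put
\[ \langle F\rangle=\int F(T^*T)\,v(T^*T)\,d\nu(T),\qquad \mathcal PF(S)=\E F\big(T^*(u+iA+S)^{-1}T\big). \]
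We shall prove that $\langle\mathcal PF\rangle=\langle F\rangle$.

First, let $f$ be holomorphic on $\mathcal T$ and bounded for $\Real Y\ge\Real u$. For $S>0$, completing the square and shifting $A$ to $A-iS$ gives
\[ \E\big[e^{-\frac\beta2\Tr S(u+iA)}f(u+iA)\big]=v(S)\,\E f(u+iA+S). \]
Take $S=T^*T$ and integrate against $\nu$. This yields
\begin{equation}\label{shift}
\E\big[p(u+iA)f(u+iA)\big]=\big\langle\E f(u+iA+\cdot\,)\big\rangle .
\end{equation}

Next consider the holomorphic functions
\[ I_1(Y)=p(Y)\,\E F(T^*Y^{-1}T),\qquad I_2(Y)=\int F(T^*T)\,e^{-\frac\beta2\Tr T^*YT}d\nu(T). \]
Let $L$ be lower triangular with positive diagonal. The substitution $T\mapsto LT$ multiplies $\nu$ by $\prod_jL_{jj}^{\beta(\alpha_j+j-1)}$. Together with \eqref{gindikin} it gives
\[ I_1(LL^*)\prod_jL_{jj}^{\beta(W-j)+1}=I_2(L^*L)\prod_jL_{jj}^{\beta(j-1)+1}. \]
Up to the common factor $2^W$, the two products are the Jacobians of $L\mapsto LL^*$ and $L\mapsto L^*L$. Since $LL^*$ and $L^*L$ have the same eigenvalues, $I_1$ and $I_2$ have the same integral against every continuous, compactly supported, unitarily invariant function on the positive cone.

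Their averages over unitary conjugation thus agree at positive diagonal matrices. By analytic continuation they agree at diagonal matrices with entries in the right half-plane. The law of $A$ is unitarily invariant, so
\[ \E I_1(u+iA)=\E I_2(u+iA)=\int F(T^*T)\,v(TT^*)\,d\nu(T)=\langle F\rangle. \]
By \eqref{shift} with $f(Y)=\E F(T^*Y^{-1}T)$, the left side is $\langle\mathcal PF\rangle$. This proves the invariance.

Taking successive Schur complements shows that $\mathcal P^lF(S)=\E F(i\Sigma_l)$. Here $\Sigma_l$ is defined like $\Sigma(z)$, but from the last $l$ blocks of $H_-$, with $-iS$ added to the leftmost diagonal block. The resolvents of these finite matrices are bounded by $1/\Imag z$. They converge to $(z-H_-)^{-1}$ on the vectors $(z-H_-)\psi$ with $\psi$ of finite support, and these vectors are dense. Hence $\Sigma_l\to\Sigma(z)$ almost surely. Dominated convergence in $\langle F\rangle=\langle\mathcal P^lF\rangle$ gives
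\begin{equation}\label{holomorphic}
\langle F\rangle=\tau(z)\,\E F(i\Sigma(z)).
\end{equation}

If $\tau(z)$ were zero, we could take $F(S)=e^{-\Tr KS}$ with $K\ge0$, and the Laplace transform of a nonzero finite complex measure would vanish identically. So $\tau(z)\ne0$. Now take $F(S)=\Tr S(I+\varepsilon S)^{-1}$ and let $\varepsilon\downarrow0$, using $\|\Sigma(z)\|\le|T_0|^2/\Imag z$. Since $\partial_z\tau=\frac{i\beta}2\langle\Tr\rangle$, we get the first formula in \eqref{stieltjes}.

For the second, let $Y_\infty=u+iA_1+i\Sigma(z)$, and define $\log\det$ on $\mathcal T$ as the sum of the principal logarithms of the eigenvalues. Adding $\theta\ge0$ to all $\alpha_j$ multiplies $p(Y)$ by $(\det Y)^{-\beta\theta/2}$. By \eqref{shift} we have $\tau=\E p(u+iA)$. So \eqref{shift} and \eqref{holomorphic} give
\[ \E(\det Y_\infty)^{-\beta\theta/2}=\tau_{\alpha+\theta}(z)/\tau_\alpha(z), \]
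and hence $\E\log\det Y_\infty=-\frac2\beta\partial_\alpha\log\tau$.

Let $H^{(L)}$ be the restriction of $H$ to $L$ blocks. Then $\log\det(u+iH^{(L)})=\sum_{l\le L}\log\det Y_l$, where the $Y_l$ are the successive Schur complements. The branches match, as one sees by letting $u\to+\infty$. The convergence argument above, with $S=0$, shows that $Y_l\to Y_\infty$ in law. Moreover $|\log\det Y_l|\le c(z)(1+|A_l|+|T_{l-1}|^2)$. Dividing by $L$, and using the bounded second moments of the mean eigenvalue distributions, we obtain
\[ W\int\log(u+i\lambda)\,d\rho(\lambda)=\E\log\det Y_\infty. \]
Differentiation in $z$ completes the proof.
\end{proof}

By \eqref{stieltjes}, the measure $\rho$ is weakly continuous in $\alpha$, and
\begin{equation}\label{pressure}
\sigma_{\alpha+\theta}-\sigma_\alpha=W\int_0^\theta\rho_{\alpha+t}\,dt .
\end{equation}

\begin{corollary}\label{cor:toda}
Put $D_0=1$ and
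\[ D_n(z)=\det\Big[\int_0^\infty q^{\,j}(\log q)^l\,e^{izq-q^2/2}\,dq\Big]_{j,l=0}^{n-1}. \]
For the standard model with $\beta=2$ and $\Imag z>0$,
\[ \int\frac{d\sigma(\lambda)}{z-\lambda}=-\frac{D_W'(z)}{D_W(z)},\qquad
\int\frac{d\rho(\lambda)}{z-\lambda}=-\frac iW\,\frac{D_{W+1}(z)D_{W-1}(z)}{D_W(z)^2}. \]
\end{corollary}

\begin{proof}
Take all $\alpha_j$ equal to $\alpha$, and let $f=\int_0^\infty q^{\alpha-1}e^{izq-q^2/2}dq$. By Theorem \ref{thm:chel} and the Andreief identity, $\tau$ is a $z$-independent multiple of $\det[(-i\partial_z)^j\partial_\alpha^lf]_{j,l=0}^{W-1}$. Denote these determinants again by $D_n$; at $\alpha=1$ they are the ones above. Jacobi's identity for minors gives $-i\partial_z\partial_\alpha\log D_W=D_{W+1}D_{W-1}/D_W^2$. Now apply \eqref{stieltjes}.
\end{proof}

\section{Localization length}\label{sec:length}

Theorem \ref{thm:lyap} gives $\gamma_W$ as a difference between the cases $k=W$ and $k=W-1$. The second ensemble arises from the first by placing one of the $s_i$ at the origin. This has the following consequence.

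\begin{theorem}\label{thm:length}
Let $\beta\in\{1,2\}$ and $\alpha_j\ge1$. The measures $\rho$ and $\sigma$ have real analytic densities, $\sigma(E)>0$, and for every real $E$
\begin{equation}\label{einstein}
\rho(E)=\beta\,\gamma_W(E)\,\sigma(E).
\end{equation}
\end{theorem}

\begin{proof}
By Lemma \ref{lem:marginal} and \eqref{radial}, the ordered eigenvalues $s_1<\dots<s_k$ have density $f_k/Z_k$ under $\mu_k$, where
\[ f_k(s)=\Omega(s)\,\kappa(s)\,\Delta(s)^\beta\prod_is_i^{\beta(W-k+1)/2-1},\qquad Z_k=\int f_k\,ds. \]
Here $\Omega(s)$ is the Haar average of $p(I+U\diag(s,0,\dots,0)U^*)$ over unitary $U$ of size $W$. It is continuous, and by \eqref{gindikin} it decreases in each $s_i$. Set $f_0=Z_0=1$. Adding $\theta$ to all $\alpha_j$ multiplies $f_k$ by $\prod_i(1+s_i)^{-\beta\theta/2}$, so \eqref{furstenberg} reads
\begin{equation}\label{logZ}
\partial_\alpha\log Z_k=-\beta W(\gamma_1+\dots+\gamma_k).
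\end{equation}
With $s'=(s_2,\dots,s_W)$, the explicit formulas show that
\begin{equation}\label{hardedge}
s_1^{1/2}f_W(s)\le f_{W-1}(s'),\qquad \lim_{s_1\to0}s_1^{1/2}f_W(s)=2^{-1/2}e^{-\beta E^2/4}f_{W-1}(s').
\end{equation}
We claim that $\sigma$ has the density
\begin{equation}\label{sigmaZ}
\sigma(E)=\frac{e^{-\beta E^2/4}}{\sqrt{\pi\beta}}\,\frac{Z_{W-1}}{Z_W}.
\end{equation}

Under $\mu_W$ the matrix $X=Q\Phi^{-1}$ is Hermitian. By Proposition \ref{prop:stationary} and \eqref{transfer}, its law is invariant for the Markov chain
\begin{equation}\label{riccati}
X\mapsto T^*(E-A-X)^{-1}T .
\end{equation}
All transition probabilities of this chain are equivalent to Lebesgue measure. Doob's theorem (see \cite{KS}) states that a chain with mutually equivalent transition probabilities and an invariant probability measure converges to it in total variation from every starting point.

Let $\Sigma_l(z)$ be the $l$-th iterate of \eqref{riccati} started at $0$, with $z$ in place of $E$. For $t>0$, the functions $\E\Tr\Sigma_l(I+i\Sigma_l/t)^{-1}$ are holomorphic in the upper half-plane. They are bounded there by $2tW$, since $\Imag\Sigma_l\le0$. As in Section \ref{sec:dos}, they converge to
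\[ F_t(z)=\E\Tr\Sigma(z)\big(I+i\Sigma(z)/t\big)^{-1}. \]
Their boundary values converge at every real $E$, by Doob's theorem. Hence $-\Imag F_t$ is the Poisson integral of
\[ b_t(E)=t\int\Tr\frac{X^2}{t^2+X^2}\,d\mu_W . \]
As $t\to\infty$ we have $F_t(z)\to\E\Tr\Sigma(z)$. So $b_t(E)\,dE$ converges vaguely to $\pi\sigma$.

To compute $b_t$, note that $Q=X\Phi$ and $D=E-\Phi^*X\Phi$. Given $\Phi$, in a basis where $\Phi\Phi^*=\diag(s)$, the density of $X$ is therefore proportional to
\[ \exp\Big(-\frac\beta4\sum_{i,j}(s_i+s_j+s_is_j)|X_{ij}|^2+\frac{\beta E}2\sum_is_iX_{ii}\Big). \]
Substitute $s_1=r^2/t^2$, so that $t\,s_1^{-1/2}ds_1=2\,dr$. For fixed $r$ and $s'$, the matrix $X/t$ converges in law to $\diag(g/(r\sqrt\beta),0,\dots,0)$, where $g$ is a standard real Gaussian. The conditional mean of $|X|^2$ is at most $c(1+E^2)/s_1$. So that of $\Tr X^2/(t^2+X^2)$ is at most $\min(W,c(1+E^2)r^{-2})$. By \eqref{hardedge} and dominated convergence,
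\[ b_t(E)\to\sqrt2\,e^{-\beta E^2/4}\,\frac{Z_{W-1}}{Z_W}\int_0^\infty\E\frac{g^2}{\beta r^2+g^2}\,dr
=\sqrt{\frac\pi\beta}\;e^{-\beta E^2/4}\,\frac{Z_{W-1}}{Z_W}, \]
and the convergence is bounded on compact sets of $E$. This proves \eqref{sigmaZ}.

Finally, divide \eqref{pressure} by $\theta$ and let $\theta\downarrow0$. The factor of $f_k$ that depends on $E$ lies in $(0,1]$. So the difference quotients of $Z_k$ converge uniformly in $E$, by dominated convergence and the finiteness of \eqref{furstenberg} at $E=0$. Thus $W\rho$ has the density $\partial_\alpha\sigma(E)$. By \eqref{logZ} and \eqref{sigmaZ} this equals $\beta W\gamma_W(E)\sigma(E)$. Analyticity follows because the $Z_k$ are entire in $E$ and positive on $\mathbb R$.
\end{proof}

A real zero of $\tau$ would produce an atom of $\sigma$. So $\tau$ has none, and \eqref{stieltjes} extends to the real axis. For the standard model with $\beta=2$ we obtain, for every real $E$,
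\[ \rho(E)=\frac1{\pi W}\Real\frac{D_{W+1}D_{W-1}}{D_W^2},\qquad
\gamma_W(E)=\frac{\Real\big(D_{W+1}D_{W-1}/D_W^2\big)}{2W\,\Imag\big(D_W'/D_W\big)} . \]
At $E=0$ the entries of $D_n$ are derivatives of gamma functions. For example, for $W=2$ this formula and Corollary \ref{cor:complex} give
\[ \gamma_1(0)=\frac{\pi^2}{48\log2}+\frac{\log2}4,\qquad \gamma_2(0)=\frac{\pi^2}{48\log2}-\frac{\log2}4 . \]

\begin{corollary}\label{cor:sum}
For $\beta\in\{1,2\}$ and every $W\ge1$,
\[ \int\xi\,d\rho=\begin{cases}\beta\,W(W+1)/2&\text{for the standard model},\\ \beta\,W^2&\text{for the block model}.\end{cases} \]
\end{corollary}

\begin{proof}
By \eqref{einstein}, the analytic function $\gamma_W$ is not identically zero, so it is positive almost everywhere. Hence $\xi\,d\rho=\beta\,d\sigma$, and \eqref{mass} applies.
\end{proof}

\begin{corollary}
For the standard model with $\beta\in\{1,2\}$ and every bounded continuous $f$,
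\[ \lim_{W\to\infty}\int f\Big(\frac E{\sqrt{2W}}\Big)\frac{\xi(E)}{W^2}\,d\rho(E)=\int_{-2}^2f(x)\,\frac{\beta(4-x^2)}6\,\frac{\sqrt{4-x^2}}{2\pi}\,dx . \]
\end{corollary}

\begin{proof}
Since $\xi\,d\rho=\beta\,d\sigma$, it suffices to find the asymptotic moments of $\sigma$. The odd ones vanish. With all $\alpha_j=\alpha$, the even ones are
\[ m_n(\alpha)=\int\lambda^{2n}d\sigma=\sum_{i\le0<j}\E|H_{ij}|^2\;\E(H_-^{2n})_{ii}. \]
Expand in closed walks, as in Wigner's proof of the semicircle law. The leading terms have $n+2$ distinct sites. They come from rooted plane trees with $n$ edges and labels $\le0$, with one more edge joining the root $i$ to $j>0$. Each such term equals $\alpha^e$, where $e$ is the number of edges of length exactly $W$. There are $O(W^{n+1})$ other nonzero terms. Only $O(W^n)$ of those contain an edge of length $W$, and only these depend on $\alpha$. Each term and its $\alpha$-derivative at $\alpha=1$ are bounded in terms of $n$.

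Fix a tree and the increments $\delta=(\delta_0,\dots,\delta_n)$ of the labels along its edges, with $\delta_0=j-i$. The number of admissible root labels is $\ell(\delta)=(\delta_0-h(\delta))_+$, where $h(\delta)$ is the largest displacement of a tree vertex from the root. The function $\ell$ is continuous and homogeneous of degree one. With $B=[-1,1]^{n+1}$, Riemann sums give
\[ \frac{m_n(1)}{W^{n+2}}\to c_n:=\sum_{\text{trees}}\int_B\ell,\qquad
\frac{m_n'(1)}{W^{n+1}}\to\sum_{\text{trees}}\int_{\partial B}\ell=(n+2)\,c_n . \]
The last equality is the divergence theorem for the vector field $\ell(\delta)\,\delta$.

On the other hand, \eqref{pressure} and the same expansion on $\mathbb Z$ give
\[ m_n'(1)=W\int\lambda^{2n}d\rho=W(2W)^n(\mathrm{Cat}_n+o(1)), \]
where $\mathrm{Cat}_n$ is the Catalan number. Therefore
\[ \frac{m_n(1)}{W^2(2W)^n}\to\frac{\mathrm{Cat}_n}{n+2}=\frac{4\,\mathrm{Cat}_n-\mathrm{Cat}_{n+1}}6 . \]
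These are the even moments of $(4-x^2)/6$ times the semicircle law. That measure has compact support, so weak convergence follows.
\end{proof}

\begin{thebibliography}{99}
\bibitem{Bar} Yu. Baryshnikov, GUEs and queues, Probab. Theory Related Fields 119 (2001).
\bibitem{CMI} G. Casati, L. Molinari and F. Izrailev, Scaling properties of band random matrices, Phys. Rev. Lett. 64 (1990).
\bibitem{Che} D. Cheliotis, Triangular random matrices and biorthogonal ensembles, Statist. Probab. Lett. 134 (2018).
\bibitem{CS} D. A. Croydon and M. Sasada, Detailed balance and invariant measures for discrete KdV- and Toda-type systems, arXiv:2007.06203.
\bibitem{Dro} R. Drogin, Localization of one-dimensional random band matrices, arXiv:2508.05802.
\bibitem{DS} T. K. Duy and T. Shirai, The mean spectral measures of random Jacobi matrices related to Gaussian beta ensembles, Electron. Commun. Probab. 20 (2015).
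\bibitem{ER} L. Erd\H os and V. Riabov, The zigzag strategy for random band matrices, arXiv:2506.06441.
\bibitem{FZ} J. Fan and G. Zou, Poisson statistics of one-dimensional random band matrices, arXiv:2609.23389.
\bibitem{Fyo} Y. V. Fyodorov, The $N$-channel white-noise Schr\"odinger operator in all three Dyson classes. I, arXiv:2611.21067.
\bibitem{FL} Y. V. Fyodorov and P. Le Doussal, Exact spectral integrability of a finite-channel random Schr\"odinger operator: from fermionization of the Dyson--Riccati gas to Kontsevich integral, arXiv:2610.27154.
\bibitem{FM} Y. V. Fyodorov and A. D. Mirlin, Scaling properties of localization in random band matrices: a $\sigma$-model approach, Phys. Rev. Lett. 67 (1991).
\bibitem{GR} P. Ghosal and G. Remy, Quantum unique ergodicity and the critical crossover for 1-d Gaussian band matrices, arXiv:2611.15085.
\bibitem{KKS} M. Kieburg, A. B. J. Kuijlaars and D. Stivigny, Singular value statistics of matrix products with truncated unitary matrices, Int. Math. Res. Not. (2016).
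\bibitem{Kui} A. B. J. Kuijlaars, Transformations of polynomial ensembles, Contemp. Math. 661 (2016); arXiv:1501.05506.
\bibitem{KS} A. Kulik and M. Scheutzow, A coupling approach to Doob's theorem, Rend. Lincei Mat. Appl. 26 (2015).
\bibitem{Maz} G. Mazzuca, On the mean density of states of some matrices related to the beta ensembles and an application to the Toda lattice, J. Math. Phys. 63 (2022).
\bibitem{Sch} J. Schenker, Eigenvector localization for random band matrices with power law band width, Comm. Math. Phys. 290 (2009).
\bibitem{Spo} H. Spohn, Generalized Gibbs ensembles of the classical Toda chain, J. Stat. Phys. 180 (2020).
\bibitem{Wat} D. S. Watkins, The transmission of shifts and shift blurring in the QR algorithm, Linear Algebra Appl. 241--243 (1996).
\bibitem{YY} H.-T. Yau and J. Yin, Delocalization of one-dimensional random band matrices, arXiv:2501.01718.
\end{thebibliography}

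\end{document}
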